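# The price of constant momentum in Adam-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variants of Adam are known to achieve the optimal regret in the horizon $T$ with a constant momentum parameter $\beta_1$. We determine how the regret must depend on $N=1/(1-\beta_1)$ when the step sizes and the preconditioner are arbitrary functions of the past. On a cube, the minimax regret is of order $\min\{\sqrt{NT/\log N},\,T/\log T\}$, uniformly in $N$ and $T$. For strongly convex losses and large $T$, it is of order $(N/\log N)\log T$. Hence no second-moment rule makes momentum free, but momentum is strictly cheaper than a delay of $N$ rounds. In the convex case, the logarithmic saving requires non-monotone step sizes. It is also unavailable for data-dependent bounds, where the optimal factor is $\sqrt N$.

## 1 Introduction

Adam (Kingma & Ba, 2015) and most of its variants move along a rescaled exponential moving average of the gradients,
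$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad m_0=0.\tag{1}$$
The variants differ mainly in how they rescale this average.

Early regret bounds required $\beta_1\to0$. Alacaoglu, Malitsky, Mertikopoulos & Cevher (2020) removed this requirement for AMSGrad, AdamNC and SAdam. Their bounds have the right dependence on $T$, but they grow with the averaging window $N=1/(1-\beta_1)$.

It is natural to ask whether a sharper analysis, or a better rescaling rule, can remove this growth. We show that neither can, and we find the best possible order.

**Our contributions.** We prove lower bounds that use only one property of the algorithm: it never moves uphill with respect to $m_t$. We match them up to universal constants. The resulting multiplicative cost of momentum, for large $T$, is as follows.

| Type of guarantee | Alacaoglu et al. (2020), tuned | Optimal order |
|---|---|---|
| Worst case, $\sqrt T$ | $N$ | $\sqrt{N/\log N}$ (Theorem 1) |
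| Data-dependent, $\sum_i(\sum_t g_{t,i}^2)^{1/2}$ | $N$ | $\sqrt N$ (Theorem 2) |
| Strongly convex, $\log T$ | $N$ | $N/\log N$ (Theorem 3) |

The upper bound in the second row follows from a small change to their proof. The other two rows need a new step size rule. We also show that nonincreasing step sizes cannot attain the first row, however they are chosen.

### 1.1 Problem setup

In round $t$, the algorithm plays $x_t\in\mathcal X$ and then observes a loss $f_t$ and a subgradient $g_t\in\partial f_t(x_t)$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
Unless stated otherwise, we assume the following.

> **Assumption 1.**
> ▷ $\mathcal X=[-D/2,D/2]^d$.
> ▷ Each $f_t$ is convex and $\|g_t\|_\infty\le G$.
> ▷ $m_t$ is given by (1) with a constant $\beta:=\beta_1\in[0,1)$.

This is a special case of the setting of Alacaoglu et al. (2020), so our lower bounds limit any improvement of their guarantees.

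We call an algorithm **Adam-type** if it always satisfies
$$\langle m_t,x_{t+1}-x_t\rangle\le0.\tag{2}$$
We call it **coordinate-wise** if $m_{t,i}(x_{t+1,i}-x_{t,i})\le0$ for every $i$. The algorithm may be randomized, may use all past losses, and may know $T$ and all problem constants.

Every update of the form
$$x_{t+1}=\arg\min_{y\in\mathcal X}\ \langle m_t,y\rangle+\tfrac12\langle y-x_t,W_t(y-x_t)\rangle,\qquad W_t\succ0,$$
satisfies (2), as one sees by comparing with $y=x_t$. This includes full-matrix preconditioners and bias correction. For diagonal $W_t$, the update is coordinate-wise and reads
$$x_{t+1}=P(x_t-\lambda_tm_t),\qquad\lambda_t\in(0,\infty)^d,\tag{3}$$
where $P$ is the projection onto the cube. Adam, AMSGrad, AdamNC and SAdam all have this form. Nesterov-type directions and decoupled weight decay need not satisfy (2), and we do not cover them.

### 1.2 Preliminaries

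Products of vectors are taken entry by entry, and $\mathbf 1=(1,\dots,1)$. We write
$$N=\frac1{1-\beta},\qquad\Lambda=1+\log N,\qquad H_k=\sum_{j=1}^k\frac1j,\qquad s_t=Nm_t=\beta s_{t-1}+g_t.$$
The letters $c,C$ denote positive universal constants that may change from line to line. We often use $1-e^{-k/N}\le1-\beta^k\le k/N$.

## 2 Related work

### 2.1 Upper bounds

Reddi et al. (2018) introduced AMSGrad and AdamNC, and Wang et al. (2020) introduced SAdam. Both analyses use a decaying $\beta_1$. The work closest to ours is Alacaoglu et al. (2020), whose decomposition of the regret is our starting point.

These methods have nonincreasing effective step sizes. Zhang et al. (2026, Theorem 5.1) allow the steps to grow at geometrically spaced times. In their bound, too, a factor of order $N$ multiplies the sum of the step sizes. Tuning a bound of this shape gives $\sqrt{NT}$ at best.

### 2.2 Lower bounds

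The classical $\sqrt T$ and $\log T$ lower bounds (Abernethy et al., 2008) apply to all algorithms and do not involve $\beta_1$. The counterexamples of Reddi et al. (2018) and Heilman & Mohanty (2026) give linear regret, but they target particular rescaling rules.

For SGD with momentum, Li et al. (2022) bound the error of the last iterate from below. Sahu et al. (2026) prove dynamic regret lower bounds that worsen as the momentum grows. Our comparator is fixed, and our preconditioner is unrestricted.

Momentum is often compared to delayed feedback. A delay of $N\le T$ rounds has minimax regret of order $\sqrt{NT}$ (Weinberger & Ordentlich, 2002; Joulani et al., 2013). That lower bound does not transfer, since an Adam-type algorithm sees $g_t$ immediately and can use it to choose its step size. Theorem 1 shows that the two rates are in fact different.

To our knowledge, no previous static regret lower bound grows with $N$ and holds for all preconditioners.

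## 3 Main results

### 3.1 Dissection of the momentum term

Since $g_t=s_t-s_{t-1}+m_{t-1}$, summation by parts gives
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle=\langle s_T,x_T-u\rangle+\sum_{t=1}^{T-1}\Big[\langle m_t,x_{t+1}-u\rangle+\langle s_t,x_t-x_{t+1}\rangle\Big].\tag{4}$$
This is a rearrangement of Lemma 1 of Alacaoglu et al. (2020). Under (2), the last term is nonnegative, so it acts as a cost of movement.

Let us reason informally with $d=G=1$. A step of length $\eta|m_t|$ costs $\eta Nm_t^2$, which is the source of the factor $N$. The first term in the bracket cancels this cost if the iterate stays ahead of its usual position by $\eta|s_t|$.

Building such a lead also requires movement. However, $|s_t|\le k$ in the $k$-th round after a sign change of $m_t$, so early movement is cheap. An extra step of length $\eta K/k$ in that round costs at most $\eta K$. After $N$ rounds, the lead is about $\eta K\log N$, which suffices when $K\approx N/\log N$.

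For a matching lower bound, the adversary must therefore be able to reverse direction at every time scale between $1$ and $N$.

### 3.2 A key lemma

Standard lower bounds use martingale differences as gradients. Against Adam-type algorithms, a weaker property is enough.

**Lemma 1.** *Let $\xi_1,\dots,\xi_T\in[-1,1]$ be random and independent of the algorithm's randomness, and let $\bar m_t$ be their moving average (1). Suppose that for $0\le t<T$,*
$$\mathbb E\Big[\sum_{j>t}\xi_j\,\Big|\,\xi_1,\dots,\xi_t\Big]=-\omega_t\bar m_t\quad\text{for some random }\omega_t\ge0.\tag{5}$$
*Then, on the losses $f_t(x)=G\xi_t\langle\mathbf 1,x\rangle$, every Adam-type algorithm satisfies*
$$\mathbb E R(T)\ge\frac{dDG}2\,\mathbb E\Big|\sum_{t=1}^T\xi_t\Big|.$$

Condition (5) says that no permitted move is profitable in expectation. Consistent price systems play the same role in markets with transaction costs (Jouini & Kallal, 1995; Kusuoka, 1995). Our task is to satisfy (5) while making $\sum_t\xi_t$ fluctuate much more than a random walk.

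We build the sequence from **episodes**. Fix $\gamma_1,\dots,\gamma_n\in(0,1]$ and put $A_k=\gamma_1+\dots+\gamma_k$. The episode with sign $\sigma\in\{\pm1\}$ and height $J\le n$ is
$$\underbrace{\sigma\gamma_1,\dots,\sigma\gamma_J}_{\text{ascent}},\ \underbrace{-\sigma\beta^J\gamma_1,\dots,-\sigma\beta^J\gamma_J}_{\text{descent}}.\tag{6}$$
Its sum is $\sigma(1-\beta^J)A_J$. For $p\in\{1,2\}$, a **random episode of type $p$** has a uniform sign, an independent height, and
$$A_k=\frac{k^p}{pn^{p-1}},\qquad\mathbb P(J\ge k)=k^{-p}\qquad(1\le k\le n).\tag{7}$$

**Lemma 2.** *Let $1\le n\le N/4$.*

*(i) If $\bar m=0$ before an episode, then $\sigma\bar m>0$ after each of its first $2J-1$ rounds, and $\bar m=0$ after its last round.*

*(ii) A random episode of type $p$ satisfies*
$$\mathbb E\big[(1-\beta^J)A_J\mid J\ge k\big]\le(p+1)\frac nNA_k.$$

*(iii) Concatenate complete independent random episodes of type $p$ and pad with zeros to length $T$. If the decision to start each episode depends only on the earlier heights, then (5) holds. For $p=1$, this remains true if, whenever an ascent reaches height $n$, all later entries are replaced by zero with probability $1/2$.*

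### 3.3 Worst-case regret

Define
$$\rho(N,T)=\min\Big\{\sqrt{\frac{NT}{1+\log N}},\ \frac T{1+\log T}\Big\}.$$

**Theorem 1.** *Let $\beta\in[0,1)$ and $T\ge1$. For every Adam-type algorithm, there is a sequence of linear losses satisfying Assumption 1 for which*
$$\mathbb ER(T)\ge c\,dDG\,\rho(N,T).$$
*Conversely, a deterministic algorithm of the form (3) guarantees $R(T)\le C\,dDG\,\rho(N,T)$ under Assumption 1.*

The upper bound rests on Algorithm 1. The counter $a_t$ records how long $m_t$ has kept its sign, and $q_t$ determines the lead from Section 3.1.

> **Algorithm 1: Momentum with a harmonic lead**
>
> **Input:** $x_1=z_1\in\mathcal X$, an integer $n\ge\min\{N,T\}$, $\eta_0>0$, $\mu\ge0$. Set $K=n/H_n$ and $a_0=q_0=0$.
>
> For $t=1,\dots,T$, separately in each coordinate:
> 1. Compute $m_t$ by (1) and set $\eta_t=(\eta_0^{-1}+\mu t)^{-1}$.
> 2. If $m_t=0$, set $a_t=a_{t-1}$ and $q_t=q_{t-1}$.
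> 3. If $m_t\ne0$, set $a_t=a_{t-1}+1$ when $m_tq_{t-1}>0$, and $a_t=1$ otherwise. Then set $q_t=\operatorname{sign}(m_t)\,GKH_{\min\{a_t,n\}}$.
> 4. Set $\tilde z_t=z_t+\mu\eta_t(x_t-z_t)$ and $z_{t+1}=P(\tilde z_t-\eta_tm_t)$.
> 5. Set $x_{t+1}=P(z_{t+1}-\eta_tq_t)$.

The two-sequence structure comes from optimistic gradient methods (Rakhlin & Sridharan, 2013), and adapting steps to sign changes is familiar from Rprop (Riedmiller & Braun, 1993). The new ingredient is the harmonic profile of $q_t$.

**Proposition 1.** *Algorithm 1 has the form (3). If Assumption 1 holds and every $f_t$ is $\mu$-strongly convex, where $\mu=0$ is allowed, then*
$$R(T)\le d\Big(\frac{D^2}{2\eta_0}+nDG+3KG^2\sum_{t=1}^T\eta_t\Big).$$

Thus Algorithm 1 differs from AMSGrad only in its choice of positive diagonal step sizes.

*Proof sketch of Theorem 1.* Suppose $T\ge N\Lambda$. The upper bound follows by tuning $\eta_0$. For the lower bound, take episodes of type 1 with $n$ of order $N$. Their expected length is $2H_n$, so about $T/(N\Lambda)$ of them reach height $n$. Each of these contributes a term of order $\pm N$. Hence $|\sum_t\xi_t|$ is at least of order $N\sqrt{T/(N\Lambda)}$, and Lemma 1 applies. The appendix gives the full proof, including shorter horizons. ∎

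### 3.4 Data-dependent regret

Write $\|g_{1:T,i}\|=(\sum_tg_{t,i}^2)^{1/2}$. For bounds in terms of these norms, the logarithmic saving disappears.

**Theorem 2.** *Let $T\ge N^3$. For every Adam-type algorithm, there is a sequence of linear losses satisfying Assumption 1 for which*
$$\mathbb ER(T)\ge cD\Big(\sqrt N\sum_{i=1}^d\|g_{1:T,i}\|+dG\sqrt{T/N}\Big).$$
*Conversely, AdamNC, which is (3) with $\lambda_t=\alpha(\varepsilon\mathbf 1+\sum_{j\le t}g_j^2)^{-1/2}$ and $\varepsilon>0$, satisfies for $\alpha=D/\sqrt N$ and all $T$*
$$R(T)\le4D\sqrt N\sum_{i=1}^d\sqrt{\varepsilon+\|g_{1:T,i}\|^2}.$$

The second term in the lower bound shows that $\sqrt N$ remains necessary even if an additive $o(\sqrt T)$ term, with any dependence on $N$, is allowed.

The proof uses episodes of type 2. Their first gradients are small, so the many short episodes add little to $\sum_tg_{t,i}^2$.

### 3.5 Strongly convex regret

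**Theorem 3.** *Let $\mu>0$. On $\mu$-strongly convex losses satisfying Assumption 1, Algorithm 1 with $n=\lceil N\rceil$ and $\eta_0=D/(Gn)$ guarantees*
$$R(T)\le3dNDG+C\,\frac{dG^2}\mu\,\frac N\Lambda\,\log\Big(1+\frac{\mu DT}{GN}\Big).$$
*Conversely, suppose that $D\le G/(150\mu\Lambda)$ and $T\ge N$. There is a randomized adversary, which chooses such a loss $f_t$ after seeing $x_t$, against which every coordinate-wise Adam-type algorithm has*
$$\mathbb ER(T)\ge c\,\frac{dG^2}\mu\,\frac N\Lambda\,\log\Big(1+\frac{\mu^2D^2T}{G^2N^2}\Big).$$
*If $\mathcal X$ is instead the main diagonal of the cube, the lower bound holds for every Adam-type algorithm.*

The bound of Alacaoglu et al. (2020, Theorem 3) for SAdam has leading term $(dG^2/\mu)N\log T$, independently of $D$. Theorem 3 shows that a change of step size rule can improve this coefficient by a factor of order $\log N$, and by no more.

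## 4 Extensions

### 4.1 Monotone step sizes

AMSGrad and AdamNC repair Adam by making $\lambda_t$ nonincreasing. This design principle rules out the optimal dependence on $N$.

**Proposition 2.** *Let $d=1$ and $T\ge N^5$. Consider any deterministic algorithm (3) whose steps may depend on the history but always satisfy $\lambda_1\ge\lambda_2\ge\cdots$. There are linear losses satisfying Assumption 1 for which $R(T)\ge cDG\sqrt{NT}$.*

This separation is asymptotic in $N$. We make no claim that Algorithm 1 is preferable at values such as $\beta_1=0.9$. We also leave open whether the logarithmic saving is possible on every convex domain.

### 4.2 The logarithm in the bound for AMSGrad

After their Corollary 1, Alacaoglu et al. (2020) ask whether the factor $\sqrt{1+\log T}$ in their AMSGrad bound can be removed without weakening its data dependence. The argument for the upper bound in Theorem 2 shows that it can.

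Recall that AMSGrad uses $\lambda_t=\alpha/\sqrt{t\hat v_t}$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\hat v_t=\max\{\hat v_{t-1},v_t\}$, $v_0=0$ and $\hat v_0=\varepsilon\mathbf 1$.

**Proposition 3.** *Let $\beta_1,\beta_2\in[0,1)$ and $\alpha,\varepsilon>0$. On any compact convex set of $\ell_\infty$-diameter $D$, AMSGrad with its weighted projection satisfies*
$$R(T)\le\frac{D^2\sqrt T}{2\alpha}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\Big(\frac{2\alpha N}{\sqrt{1-\beta_2}}+D\sqrt N\Big)\sum_{i=1}^d\|g_{1:T,i}\|.$$

## A Proofs

### A.1 Proofs for the key lemmas

**Proof of Lemma 1.** Put $y_t=\langle\mathbf 1,x_t\rangle$. Since $m_t=G\bar m_t\mathbf 1$, condition (2) gives $\bar m_t(y_{t+1}-y_t)\le0$. We have
$$\sum_{t=1}^T\xi_ty_t=y_1\sum_{t=1}^T\xi_t+\sum_{t=1}^{T-1}(y_{t+1}-y_t)\sum_{j>t}\xi_j.$$
Condition on the algorithm's randomness. The first term has mean zero, by (5) at $t=0$. The increment $y_{t+1}-y_t$ is determined by $\xi_1,\dots,\xi_t$. Thus the $t$-th summand has mean $-\mathbb E[\omega_t\bar m_t(y_{t+1}-y_t)]\ge0$.

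The algorithm's expected loss is therefore nonnegative, while the best point of the cube has loss $-\frac{dDG}2|\sum_t\xi_t|$. ∎

**Proof of Lemma 2.** (i) The claim is clear during the ascent. After round $J+k$ of the episode,
$$\sigma N\bar m=\sum_{j=1}^J\beta^{J+k-j}\gamma_j-\beta^J\sum_{j=1}^k\beta^{k-j}\gamma_j=\sum_{j=k+1}^J\beta^{J+k-j}\gamma_j.$$
This is positive for $k<J$ and zero for $k=J$.

(ii) By (7),
$$\mathbb E[J^{p+1}\mid J\ge k]=k^{p+1}+\sum_{j=k+1}^n\big(j^{p+1}-(j-1)^{p+1}\big)\frac{k^p}{j^p}\le(p+1)nk^p.$$
Now use $1-\beta^J\le J/N$.

(iii) Episodes that have not started contribute conditional mean zero, by the symmetry of their signs. This proves (5) between episodes and during the padding. By (i), it remains to show that inside an episode, $\sigma$ times the sum of its remaining entries has nonpositive conditional mean.

During a descent this holds surely. After $k$ rounds of an ascent, the past reveals only that $J\ge k$. The conditional mean is then
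$$\mathbb E[(1-\beta^J)A_J\mid J\ge k]-A_k,$$
which is nonpositive by (ii).

For $p=1$, this quantity is at most $-k/2$. Cancelling the descent at height $n$ with probability $1/2$ increases it by at most $\frac kn\cdot\frac12\cdot n=k/2$. After a cancellation, (5) holds with $\omega_t=0$. ∎

### A.2 Proofs for Algorithm 1

Fix a coordinate and drop its index. A **run** is a maximal string of rounds in which $m_t$ has the same sign, where rounds with $m_t=0$ are skipped. In the $k$-th round of a run, $a_t=k$.

**Lemma 3.** *For $t\le T$, we have $|s_t|\le G\min\{a_t,n\}\le|q_t|$. Moreover, for every positive nonincreasing sequence $\eta_t$,*
$$\sum_{t=1}^T\eta_t|s_t|\,|q_t-q_{t-1}|\le2KG^2\sum_{t=1}^T\eta_t.$$

**Proof.** At the start of a run, $s_{t-1}s_t\le0$, so $|s_t|\le G$. In each later round, $|s_t|$ grows by at most $G$. Also $|s_t|\le G\min\{N,T\}\le Gn$. Since $H_k/k$ is nonincreasing, $KH_k\ge k$ for $k\le n$. This proves the first claim.

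Rounds with $m_t=0$ contribute nothing to the sum, so assume $m_t\neq0$. If $a_t\ge2$, then $|q_t-q_{t-1}|\le GK/a_t$, and the summand is at most $\eta_tKG^2$. If $a_t=1$, it is at most $\eta_tKG^2(1+a_{t-1})$. Charge the excess $\eta_tKG^2a_{t-1}$ to the $a_{t-1}$ rounds of the preceding run, whose weights are at least $\eta_t$. Each round is charged at most once. ∎

**Proof of Proposition 1.** Let $w=z_t-\eta_{t-1}q_{t-1}$, so that $x_t=P(w)$. Since $(1-\mu\eta_t)\eta_{t-1}=\eta_t$, we have
$$\tilde z_t-\eta_tq_{t-1}=(1-\mu\eta_t)w+\mu\eta_tx_t.$$
This point lies between $w$ and $P(w)$. Therefore
$$x_t=P(\tilde z_t-\eta_tq_{t-1}).\tag{8}$$

• *The form (3).*

If $m_t=0$, then $z_{t+1}=\tilde z_t$, and (8) gives $x_{t+1}=x_t$. Suppose $m_t>0$, the other sign being symmetric. Then $q_t>0$, $q_t\ge q_{t-1}$ and $z_{t+1}\le\tilde z_t$. By (8), $x_{t+1}\le x_t$.

If $x_{t+1}=-D/2$, any sufficiently large $\lambda_t$ gives (3). Otherwise, neither projection in round $t$ is active, and
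$$x_{t+1}=\tilde z_t-\eta_t(m_t+q_t)<\min\{D/2,\ \tilde z_t-\eta_tq_{t-1}\}.$$
Thus $x_{t+1}<x_t$, and we can take $\lambda_t=(x_t-x_{t+1})/m_t>0$.

We now bound the right-hand side of (4).

• *Bound for $m_t(z_{t+1}-u)$.*

The projection inequality and convexity of the square give
$$m_t(z_{t+1}-u)\le\frac{(\tilde z_t-u)^2-(z_{t+1}-u)^2}{2\eta_t}\le\frac{(z_t-u)^2}{2\eta_{t-1}}-\frac{(z_{t+1}-u)^2}{2\eta_t}+\frac\mu2(x_t-u)^2.$$

• *Bound for $E_t:=m_t(x_{t+1}-z_{t+1})+s_t(x_t-x_{t+1})$.*

If $m_t=0$, then $E_t=0$. Again suppose $m_t>0$. The first term of $E_t$ is nonpositive. By (8) and nonexpansiveness,
$$s_t(x_t-x_{t+1})\le\eta_ts_tm_t+\eta_t|s_t|\,|q_t-q_{t-1}|.$$
There are three cases.

1. If $x_{t+1}>-D/2$, the first term of $E_t$ equals $-\eta_tm_tq_t$. By Lemma 3, this is at most $-\eta_tm_ts_t$.
2. If $x_t=x_{t+1}=-D/2$, then $E_t\le0$.
3. If $x_t>x_{t+1}=-D/2$, we use $\eta_ts_tm_t\le\eta_tG^2a_t$. This case occurs at most once per run, because $x_t$ is monotone along a run. We charge $\eta_tG^2a_t$ to the first $a_t$ rounds of that run.

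Together with Lemma 3 and $K\ge1$, these cases give
$$\sum_{t<T}E_t\le(2K+1)G^2\sum_{t=1}^T\eta_t\le3KG^2\sum_{t=1}^T\eta_t.$$

• *Final bound.*

Lemma 3 gives $s_T(x_T-u)\le nDG$. Substituting the three estimates into (4), we obtain
$$\sum_{t=1}^T\Big[g_t(x_t-u)-\frac\mu2(x_t-u)^2\Big]\le\frac{D^2}{2\eta_0}+nDG+3KG^2\sum_{t=1}^T\eta_t.$$
Sum over the coordinates and apply $\mu$-strong convexity. ∎

### A.3 Proof of Theorem 1

Let $\nu=\min\{N,T\}$. For every integer $n\geq1$ within a universal constant factor of $\nu$,
$$c\,\rho(N,T)\le\min\big\{T/H_n,\sqrt{nT/H_n}\big\}\le C\rho(N,T).\tag{9}$$
To see this, note that $H_n$ has order $1+\log\nu$, and consider three ranges.

- If $T\le N$, both expressions have order $T/(1+\log T)$, since $x/(1+\log x)$ increases on $[1,\infty)$.
- If $N\le T\le N\Lambda$, then $\Lambda\le1+\log T\le2\Lambda$.
- If $T\ge N\Lambda$, both have order $\sqrt{NT/\Lambda}$. Indeed, $\sqrt x/(2+\log x)$ increases on $[1,\infty)$, which gives $T/(1+\log T)\ge\frac12\sqrt{NT/\Lambda}$.

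• *Upper bound.*

Take $n=\lceil\nu\rceil\le\min\{2N,T\}$. If $T\ge nH_n$, then $n\le\sqrt{KT}$. Proposition 1 with $\mu=0$ and $\eta_0=D/(G\sqrt{KT})$ gives $R(T)\le5dDG\sqrt{nT/H_n}$.

If $T<nH_n$, we use the lead alone:
$$x_1=0,\qquad x_{t+1}=-\frac D{2Gn}\,q_t.$$
These points lie in the cube. A coordinate with $m_t=0$ does not move. A coordinate with $m_t\ne0$ moves strictly in the direction $-m_t$, unless it is already at that endpoint. Hence this rule has the form (3).

In one coordinate, with $k=\min\{a_t,n\}$, Lemma 3 gives
$$s_t(x_{t+1}-u)\le Gk\cdot\frac D2\Big(1-\frac{H_k}{H_n}\Big)\le\frac{DGK}2,$$
because $k(H_n-H_k)\le n-k$. The same lemma gives $\sum_{t\le T}s_t(x_t-x_{t+1})\le DGT/H_n$.

In (4), write $x_T-u=(x_T-x_{T+1})+(x_{T+1}-u)$ and $m_t=s_t/N$. This yields
$$R(T)\le dDG\Big(\frac K2\Big(1+\frac TN\Big)+\frac T{H_n}\Big)\le3dDG\,\frac T{H_n}.$$
In both cases, (9) completes the upper bound.

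• *Two probabilistic estimates.*

For independent uniform signs, Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_i\sigma_iy_i|\ge(\frac12\sum_iy_i^2)^{1/2}$.

Next, let $b>0$, and let $B$ be a nonnegative integer random variable with $\mathbb EB\ge b/2$ and $\mathbb EB^2\le b+b^2$. The Paley–Zygmund inequality $\mathbb P(B>\mathbb EB/2)\ge(\mathbb EB)^2/(4\mathbb EB^2)$ shows that $B\ge\max\{1,b/4\}$ with probability at least $b/(16+16b)$. Hence
$$\mathbb P(B\ge1)\ge c\min\{1,b\},\qquad\mathbb E\sqrt B\ge c\min\{b,\sqrt b\}.\tag{10}$$

• *Lower bound.*

It suffices to prove the bound on average over a random loss sequence. If $\nu<16$, apply Lemma 1 to independent uniform signs. This gives $\mathbb ER(T)\ge c\,dDG\sqrt T$, which is enough by (9).

Otherwise, set $n=\lfloor\nu/8\rfloor\ge\nu/16$ and $r=\lceil T/(8H_n)\rceil$. Draw $r$ independent episodes of type 1. Play the $i$-th one if the first $i-1$ have total length at most $T/2$, and pad with zeros. Every episode that starts can finish, since $2n\le T/4$.

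As $\mathbb EJ=H_n$, the first $i-1$ episodes have expected total length at most $2H_n(r-1)\le T/4$. By Markov's inequality, each episode is played with probability at least $1/2$, independently of its own height.

Let $B$ count the played episodes of height $n$, and put $b=r/n$. Then $\mathbb EB\ge b/2$, and $B$ is at most a binomial variable of mean $b$. Thus (10) applies.

Suppose $T\ge N$. Then $1-\beta^n\ge c$. Conditioning on the heights and applying Khintchine's inequality,
$$\mathbb E\Big|\sum_t\xi_t\Big|\ge cn\,\mathbb E\sqrt B\ge c\min\big\{T/H_n,\sqrt{nT/H_n}\big\}.$$

Suppose $T<N$. Add the cancellation rule from Lemma 2(iii), keeping $B$ as defined without it. A cancellation occurs with probability at least $\frac12\mathbb P(B\ge1)$. On this event, the last episode contributes $\sigma n$, with a sign independent of everything else. Since $n\ge T/16$,
$$\mathbb E\Big|\sum_t\xi_t\Big|\ge cn\min\{1,b\}\ge cT/H_n.$$

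In both cases, Lemmas 1 and 2 together with (9) finish the proof. ∎

### A.4 Proofs of Theorem 2 and Proposition 3

• *Lower bound.*

For $N<8$, independent uniform signs suffice. Otherwise, take $n=\lfloor N/4\rfloor\ge N/8$. Play $r=\lfloor T/(2n)\rfloor$ independent episodes of type 2 and pad with zeros. Note that $r\ge T/N\ge n^2$.

The number $B$ of episodes of height $n$ is binomial with mean $r/n^2\ge1$. Each has a sum of absolute value $(1-\beta^n)n/2\ge cn$. Lemmas 1 and 2, Khintchine's inequality and (10) give
$$\mathbb ER(T)\ge c\,dDG\,n\,\mathbb E\sqrt B\ge c\,dDG\sqrt r.$$
On the other hand, $\gamma_k\le k/n$, so
$$\mathbb E\sum_t\xi_t^2\le2r\sum_{k=1}^n\gamma_k^2\,\mathbb P(J\ge k)\le\frac{2r}n.$$
By Jensen's inequality,
$$\mathbb E\Big[\sqrt N\sum_i\|g_{1:T,i}\|+dG\sqrt{T/N}\Big]\le5dG\sqrt r.$$
The claimed inequality therefore holds on average, and so it holds for some realization of the losses.

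• *Upper bounds.*

Let $S=\sum_{t,i}\lambda_{t,i}m_{t,i}^2$. For both AMSGrad and AdamNC, the proofs of Theorems 1 and 2 of Alacaoglu et al. (2020) establish the following, with $u$ the best comparator:
$$R(T)\le(N-1)\langle m_T,x_T-u\rangle+\sum_{t\le T}\langle m_t,x_t-u\rangle+(N-1)\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle,$$
$$\sum_{t\le T}\langle m_t,x_t-u\rangle\le\frac{D^2}2\sum_i\lambda_{T,i}^{-1}+\frac S2,\qquad\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle\le S.$$
Their Lemma 6, as $\varepsilon\to0$ and with the convention $0/0=0$, states that for every gradient sequence,
$$\sum_{t,i}\frac{m_{t,i}^2}{\|g_{1:t,i}\|}\le2\sum_i\|g_{1:T,i}\|.\tag{11}$$

We depart from their proof in the boundary term. Cauchy–Schwarz gives $|m_{T,i}|\le\|g_{1:T,i}\|/\sqrt N$, so
$$R(T)\le\frac{D^2}2\sum_i\lambda_{T,i}^{-1}+NS+D\sqrt N\sum_i\|g_{1:T,i}\|.\tag{12}$$
For AdamNC, (11) gives $S\le2\alpha\sum_i\|g_{1:T,i}\|$. Taking $\alpha=D/\sqrt N$ in (12) proves Theorem 2.

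For AMSGrad, observe that
$$t\hat v_{t,i}\ge\sum_{j\le t}v_{j,i}\ge(1-\beta_2)\|g_{1:t,i}\|^2.$$
By (11), $S\le2\alpha(1-\beta_2)^{-1/2}\sum_i\|g_{1:T,i}\|$. Substituting into (12) proves Proposition 3. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Proposition 1, using $n\le2N$, $K\le CN/\Lambda$ and $\sum_{t=1}^T\eta_t\le\mu^{-1}\log(1+\mu\eta_0T)$.

For the lower bound, we combine episodes with the quadratics of Abernethy et al. (2008) and with a reduction to estimation in the spirit of Hazan & Kale (2014). First let $d=1$ and $N\ge12$.

• *The loss in one episode.*

Consider an episode with $\gamma_k\equiv1$ that starts from zero momentum, and number its rounds $1,\dots,2J$. Let $y$ be the first point played. By Lemma 2(i) and (2), the move after round $k<2J$ equals $-\sigma\Delta_k$ for some $\Delta_k\ge0$. Hence
$$\sum_{k=1}^{2J}\xi_kx_k=\sigma(1-\beta^J)Jy+\sum_{k<2J}\Delta_ke_k,\qquad e_k=\begin{cases}k-(1-\beta^J)J,&k\le J,\\ \beta^J(2J-k),&k>J.\end{cases}\tag{13}$$

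• *The adversary.*

Set
$$n=\lfloor N/12\rfloor,\qquad\kappa=1-\beta^n\ge\frac1{25},\qquad\zeta=\frac{3\mu H_n}{\kappa G},\qquad r=\Big\lfloor\frac T{2n}\Big\rfloor.$$
Since $H_n\le\Lambda$, the assumption on $D$ gives $\zeta D\le1/2$. Draw a hidden point $u\in[-D/2,D/2]$ with density $\frac2D\cos^2(\pi u/D)$.

Play $r$ episodes. After seeing the first point $y_i$ of episode $i$, set $\theta=\zeta(y_i-u)$. Draw $(\sigma,J)$ from the law of type 1, with the probabilities of the outcomes $(\sigma,n)$ multiplied by $1+\sigma\theta$. This leaves the marginal law of $J$ unchanged. During the episodes, use
$$f_t(x)=G\xi_tx+\frac\mu2(x-x_t)^2,$$
so that $g_t=G\xi_t$. In the remaining rounds, use $f_t(x)=\frac\mu2(x-u)^2$. These rounds have $|g_t|\le G$ and nonnegative regret against $u$.

• *Bound for the regret in episode $i$.*

Put $w=y_i-u$. We have $\frac12(x_t-u)^2\le w^2+D|x_t-y_i|$. By (13), the regret against $u$ in this episode is at least
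$$G\sigma(1-\beta^J)Jw-2J\mu w^2+\sum_{k<2J}\Delta_k\big[Ge_k-\mu D(2J-k)\big].\tag{14}$$
Condition on $u$, the earlier episodes and the algorithm's randomness. The first two terms have mean
$$G\kappa\theta w-2H_n\mu w^2=\mu H_nw^2.$$

The brackets with $k>J$ are nonnegative, since $\beta^J\ge11/12$.

For the terms with $k\le J$, condition further on $\sigma$ and on $J\ge k$. This determines $\Delta_k$. The conditional law of $J$ has density at most $3$ with respect to its law when $\theta=0$. Under the latter, $\mathbb E[J\mid J\ge k]=k(1+H_n-H_k)\le kH_n$. Together with Lemma 2(ii), this shows that the bracket has conditional mean at least
$$G\Big(k-\frac{6nk}N\Big)-6\mu DkH_n\ge k\Big(\frac G2-6\mu D\Lambda\Big)\ge0.$$
Summing (14) over the episodes, we obtain
$$\mathbb ER(T)\ge\mu H_n\sum_{i=1}^r\mathbb E(y_i-u)^2.$$

• *Bound for $\mathbb E(y_i-u)^2$.*

We use the van Trees inequality (Gill & Levit, 1995). Suppose the prior has a smooth density that vanishes at the endpoints of an interval, with Fisher information $I_0$. Suppose the data take finitely many values, with a positive smooth likelihood and Fisher information at most $I$. Then every estimator has mean squared error at least $1/(I_0+I)$.

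Our prior has $I_0=4\pi^2/D^2$. Given the algorithm's randomness, $y_i$ is a function of the first $i-1$ pairs $(\sigma,J)$. Given the earlier pairs, each pair has Fisher information
$$\sum_{\sigma=\pm1}\frac{(\zeta/2n)^2}{(1+\sigma\theta)/(2n)}=\frac{\zeta^2}{n(1-\theta^2)}\le\frac{4\zeta^2}{3n}.$$
These contributions add, because the conditional scores are martingale differences. Therefore
$$\mathbb ER(T)\ge\mu H_n\sum_{i=0}^{r-1}\Big(\frac{4\pi^2}{D^2}+\frac{4\zeta^2i}{3n}\Big)^{-1}\ge\frac{\kappa^2nG^2}{12\mu H_n}\log\Big(1+\frac{\zeta^2D^2r}{3\pi^2n}\Big).\tag{15}$$
The claim follows from $N/24\le n\le N/12$, $H_n\le\Lambda$, $\zeta\ge3\mu/G$ and $r\ge T/(4n)$.

• *The remaining cases.*

If $N<12$, replace the episodes by $r=T$ single rounds. Use $\mathbb P(\xi_t=\pm1)=(1\pm\theta)/2$, where $\theta=\zeta(x_t-u)$ and $\zeta=3\mu/G$. Each round has conditional expected regret at least $\mu(x_t-u)^2$. Thus (15) holds with $n=H_n=\kappa=1$, which gives the claim.

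For $d>1$ and a coordinate-wise algorithm, run an independent copy of the adversary in each coordinate and add the losses. When analyzing one coordinate, treat the random variables that drive the other copies as part of the algorithm's randomness. The $d$ lower bounds then add.

On the diagonal $\{y\mathbf 1:|y|\le D/2\}$, run a single copy and use the loss $\sum_if_t(x_i)$. Condition (2) reduces to its one-dimensional version, and the regret is multiplied by $d$. ∎

### A.6 Proof of Proposition 2

Rescale so that $\mathcal X=[-1,1]$ and $G=1$. For bounded $N$, independent uniform signs prove the claim. We may thus assume that $N$ exceeds a large universal constant. Set $n=\lfloor N/4\rfloor$.

Play episodes with $\gamma_k\equiv1$, choosing each sign so that $\sigma y\ge0$ for the first point $y$. An episode is *short* ($J=1$) if it is the first one or if the most recent step size exceeds $1/N$. Otherwise it is *long* ($J=n$). By monotonicity, all short episodes come first. Stop at the first time $t_0\ge T/2$ at which an episode ends. By (13), the loss in each episode is at least $\sum_{k\le J}\Delta_ke_k$.

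• *Bound for short episodes.*

The loss is at least $\beta\Delta_1\ge0$. In every short episode but the last, the step size exceeds $1/N$, and the iterate has room at least $1$ in the direction $-\sigma$. Hence $\Delta_1\ge N^{-2}$.

• *Bound for long episodes.*

The total movement is at most $2n/N\le1/2$, so the projection is inactive. Let $\lambda^-$ be the last step size before the episode and $\lambda^+$ the last one in it. For $k\le n$, the momentum has absolute value $1-\beta^k$, so
$$\frac{\lambda^+k}{2N}\le\Delta_k\le\frac{\lambda^-k}N.$$
Also $e_k=k-Y$, where $Y=(1-\beta^n)n\le n/4$. The terms with $k\ge n/2$ contribute at least $\lambda^+n^3/(32N)$. The negative terms have $k<Y$, and together contribute at least $-\lambda^-Y^3/(4N)$. The loss in the episode is therefore at least
$$\frac{n^3}{256N}(8\lambda^+-\lambda^-).$$

• *Final bound.*

The first long episode has $\lambda^-\le1/N$. In each later one, $\lambda^-$ equals the preceding $\lambda^+$. Suppose there are $r_1$ short and $r_2$ long episodes, so that $2r_1+2nr_2\ge T/2$. The total loss up to time $t_0$ is at least
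$$c\big(r_1N^{-2}+r_2N^2\lambda_{t_0}\big)-N\ \ge\ cT\min\{N^{-2},N\lambda_{t_0}\}-N.\tag{16}$$

If $\lambda_{t_0}\ge(NT)^{-1/2}$, pad with zeros and compare with $u=0$. Since $T\ge N^5$, (16) gives $R(T)\ge c\sqrt{NT}-N$.

Otherwise, append $k=\lfloor\sqrt{NT}\rfloor\le T-t_0$ copies of a gradient $\sigma'\in\{\pm1\}$, and then zeros. Compare with $u=-\sigma'$. The point $x_{t_0+1}$ does not depend on $\sigma'$, and every later move has length at most $(NT)^{-1/2}$. Averaging over $\sigma'$ and using (16), the regret is at least
$$-N+k-\frac{k^2}{2\sqrt{NT}}\ge\frac k2-N.$$

In both cases, $\sqrt{NT}\ge N^3$ absorbs the term $-N$. Since the algorithm is deterministic, the construction yields a fixed loss sequence. ∎
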